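# The Smallest Bottle: Nearly Instance-Optimal Coordinate-Free Bloom Filters for High-Dimensional Keys and Diffuse Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned Bloom filters and data-aware hash functions can store $n$ structured keys in far fewer than the usual $n\log_2(1/\varepsilon)$ bits. We ask how few bits a given key set needs, and whether a complex model can beat projections. We study unit-vector keys under three conditions: the filter is not told the coordinate system in advance, the queries are uniform on the sphere or have no dominant direction, and the memory in question is small compared with the effective dimension of the queries. Data-independent random bits are free.

The answer is governed by the value $\kappa\le n$ of a semidefinite program on the keys. For any fixed $\eta>0$, every filter needs $(1-\eta)\kappa\log_2(1/\varepsilon)$ bits, even one designed for the shape of this key set. A polynomial-time filter built from selected random projections uses $(1+\eta)\kappa\log_2(1/\varepsilon)+O_\eta(\kappa\log(en/\kappa))$ bits in expectation. For keys with a constant level of independent Gaussian noise, a multi-scale version is within a factor $O(\log\log n)$ of every filter, for every $\varepsilon\le1/10$. The leading constant comes from a Brascamp–Lieb inequality on the rotation group in which, for functions of small oscillation, the known loss of a factor 2 becomes $1+o(1)$.

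## 1 INTRODUCTION

A Bloom filter [7] accepts every key of a set $X$ and accepts a non-key with probability at most $\varepsilon$, the false positive rate (FPR). For $n$ unstructured keys from a large universe, this takes about $n\log_2(1/\varepsilon)$ bits [9]. Keys that follow a pattern can take less. Kraska et al. [15] exploit the pattern with a trained classifier and a backup filter.

Bhattacharya, Gudesa, Bagchi and Bedathur [5] argued that the classifier can be dropped. Their Projection Hash Bloom Filter (PHBF) samples random projections, keeps those that best tell keys from non-keys, and uses them as hash functions. It beats learned filters in their experiments when memory is scarce, and they give separation conditions under which its size does not grow with $n$. Their work raises three questions:

- How much memory does a *given* key set need? Separation conditions are only sufficient, and worst-case lower bounds say nothing about a particular set.
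- Can a richer model, such as a neural network, exploit a pattern that projections miss?
- Must the hash functions depend on the data at all?

We answer these questions for unit vectors in high dimension. The central quantity is

$$\kappa(X)=\min\{\operatorname{tr}M:\ M\succeq0,\ x^\top Mx\ge1\text{ for all }x\in X\}. \tag{1}$$

It takes the place of $n$ in the classical bound.

The comparison has three restrictions. First, filters are *coordinate-free*: their guarantees must hold on average over a rotation of the data. This covers every method whose guarantee depends only on distances and inner products. Some such condition is needed, since otherwise $X$ could be written into the query algorithm. Second, queries are *diffuse*: they are uniform on the sphere, or their second-moment matrix has small norm. Third, the memory bounds must be below a fraction of an effective dimension $D$, which is the dimension $d$ for uniform queries. We count expected bits, and we do not charge for randomness that is independent of the data.

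### 1.1 Contributions

We describe the Semidefinite Projection Hash Bloom Filter (SPHBF) in Section 3. Results (1) and (2) hold under the restrictions above.

(1) **Every key set.** Every filter needs $(1-\eta)\kappa\log_2(1/\varepsilon)$ bits, and SPHBF uses $(1+\eta)\kappa\log_2(1/\varepsilon)+O_\eta(\kappa\log(en/\kappa))$. The two agree in the leading constant when $\log(en/\kappa)=o(\log(1/\varepsilon))$ and the memory is $o(D)$. If each key may also be missed with probability $\varepsilon\le1/10$, as for a classifier without a backup, the optimum is $\Theta(\kappa\log(1/\varepsilon))$ for every $n$ (Theorem 4.1).

(2) **Every FPR, for noisy keys.** Let the keys be arbitrary points perturbed by independent Gaussian noise of relative size $\sigma\le1$. For every $\varepsilon\le1/10$, a second convex program gives the optimal memory without false negatives up to a factor $O(\sigma^{-2}\log\log n)$, and SPHBF attains this (Theorem 4.2).

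(3) **Two limits.** For noisy keys and uniform queries, a Bloom filter with data-oblivious hash functions needs $n^{\Omega(\sigma^2)}$ bits, however structured the keys are. For uniform queries, our condition on the dimension cannot be relaxed by more than a logarithmic factor: beyond that, no filter is instance-optimal (Section 5).

## 2 RELATED WORK

Mitzenmacher [17] and Vaidya et al. [22] optimize the backup filters around a given classifier. Daisy Bloom filters [4] come with upper and lower bounds when the key and query distributions are known in advance. Guo and Li [12] determine the memory for unstructured keys with two-sided error. These results do not determine what it costs to describe the pattern in a given key set.

Distance-sensitive filters [11, 14] must accept points near the keys as well, and their lower bounds are for the worst case. The CapCover filter of Biton et al. [6] is close to our setting. They prove a worst-case bound for uniform queries on the sphere, and note that it does not apply to a particular clustered dataset. To our knowledge, no earlier result matches upper and lower bounds for every configuration of keys.

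The analysis of PHBF [5] assumes two distributions whose means move apart as $d$ and $n$ grow. We allow any keys but restrict the queries, so neither setting contains the other. Instance optimality up to a symmetry follows Afshani et al. [1]. Ng [19] used rotation invariance to prove lower bounds for learning.

Several of our tools come from elsewhere. The number $\kappa$ is the semidefinite packing number studied by Duan and Winter [10] in quantum information. Liu et al. [16] use Brascamp–Lieb inequalities as converses for one-way communication over product sources, which is the closest precedent for our lower bound. The heat flow method and the factor 2 on the sphere are due to Carlen, Lieb and Loss [8]. Barthe et al. [3, Proposition 9] prove the inequality on $SO(d)$ with that factor, and Calculation 4.3 refines their argument.

Sending the index of the best of many shared random vectors is a known device in communication complexity [13, 20]. Doing so in many small rounds resembles the encoder of [23]. Gaussian rank reduction for semidefinite programs appears in [21]. Proposition 5.1 is in the spirit of isoperimetric bounds for locality-sensitive hashing [18].

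## 3 PROPOSED METHOD

Throughout, $X$ consists of $n$ unit vectors in $\mathbb R^d$, with $d\ge3$. We take $0<\varepsilon\le1/10$ and write $L=\ln(1/\varepsilon)$. SPHBF keeps the sample-and-select step of PHBF, but a convex program decides what to select for.

### 3.1 Two Convex Programs

Call weights $c_x\ge0$ a *packing* if $\sum_xc_xxx^\top\preceq I$. This forces $c_x\le1$. Semidefinite duality gives

$$\kappa(X)=\max\Big\{\sum_xc_x:\ c\text{ is a packing}\Big\}.$$

Thus $1/\kappa$ is the top eigenvalue of the second-moment matrix of the keys, under the reweighting that makes it smallest. We always have $1\le\kappa\le n$, and orthonormal keys have $\kappa=n$. If each key has a projection of length at least $\gamma$ on one of $k$ subspaces of dimension $m$, then $\kappa\le km/\gamma^2$: take $M$ to be $\gamma^{-2}$ times the sum of the projectors.

The second program replaces the constraints of (1) by a penalty:

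$$\psi_X(M)=\operatorname{tr}M+\frac1\varepsilon\sum_{x\in X}e^{-x^\top Mx},\qquad \Psi(X)=\min_{M\succeq0}\psi_X(M).$$

At a minimizer put $c_x=\varepsilon^{-1}e^{-x^\top Mx}$. The gradient $I-\sum_xc_xxx^\top$ is positive semidefinite and orthogonal to $M$. Hence $c$ is a packing with positive entries, $\operatorname{tr}M=\sum_xc_x\,x^\top Mx$, and

$$\Psi(X)=\sum_xc_x\ln\frac{e}{\varepsilon c_x}. \tag{2}$$

Since $c_x\le1$, the matrix $M/L$ is feasible in (1), so $\Psi\ge\kappa L$. Scaling an optimum of (1) by $\ln(n/(\kappa\varepsilon))$ gives $\Psi\le\kappa\ln(en/(\kappa\varepsilon))$.

### 3.2 Semidefinite Projection Hash Bloom Filter

Fix an accuracy $\eta\le1/10$. Let $e_s$ be the expected maximum of $s$ independent standard Gaussians. Since $e_s/\sqrt{2\ln s}\to1$, we can fix a power of two $s=s(\eta)$, the *sampling factor*, with $e_s\ge(1-\eta)\sqrt{2\ln s}$.

*Projection selection.* Algorithm 1 takes $M\succeq0$ with trace at least 1, and two error exponents $\ell,\Lambda\ge1$. The candidates $V_{j,i}$ are independent standard Gaussian $t\times d$ matrices from the public random source.

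**Algorithm 1:** SelectProjections$(M,\ell,\Lambda)$

```
K ← tr M;   r ← 2√(Λ+2);   t ← ⌈(r/η)²⌉
T ← √t + (1+η)√(2ℓ+4)
α₀ ← r + √K (T + 2√t)/(1−3η);   b ← ⌈(α₀/e_s)²⌉
Z ← a private standard Gaussian t×d matrix
W ← Z M^{1/2} / ‖Z M^{1/2}‖_F
for j ← 1 to b do
    i_j ← the i in {1,…,s} that maximizes ⟨V_{j,i}, W⟩
return (t, b, i_1, …, i_b)
```

The output, stored in a self-delimiting code, determines $G=b^{-1/2}\sum_jV_{j,i_j}$. We say that it *flags* a point $y$ if $\|Gy\|\ge T$.

The *single-scale* filter calls Algorithm 1 once, on an optimum of (1). The *multi-scale* filter minimizes $\psi_X$ subject to a bound on the trace, and calls Algorithm 1 on several multiples of the minimizer. The exponents are fixed in the proofs in Section 4.

*Populating the bit array.* Suppose $n'$ keys are flagged by no call. The array has $k=\lceil\log_2(4/\varepsilon)\rceil$ partitions of $2n'$ bits, and one reserved bit set to 1. Every hash function sends flagged points to the reserved bit. Any other point has its coordinates rounded down to multiples of $d^{-1/2}$, and is then sent into each partition by an independent universal hash function. Insertions and queries are those of a standard Bloom filter, so no key is missed. If $n'=0$, unflagged points are rejected.

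*Time complexity.* We work with real arithmetic. A call to Algorithm 1 takes $O(d^3+td^2+sbtd)$ time. A query takes $O(btd)$ time per call, or $O(td)$ if $G$ has been expanded in scratch memory, plus the array lookups. The convex programs need only be solved to relative accuracy $\eta$, which takes polynomial time and affects only the constants. We assume exact solutions below.

*Space complexity.* A call stores $b\log_2s+O(\log(tb))$ bits, and the array takes $O(n'L+1)$ bits. The matrices $M$ and $W$ are discarded.

## 4 THEORETICAL BOUNDS ON MEMORY

Let $\mu$ be the uniform probability measure on the unit sphere, and let $Q$ be the distribution of the queries on the sphere. We assume one of the following, and define the *effective dimension* $D$ accordingly.

- $\mathbf A_1$: $Q=\mu$. Then $D=d$.
- $\mathbf A_2$: $Q$ is arbitrary, and $\lambda$ is the top eigenvalue of $\mathbb E_{y\sim Q}\,yy^\top$. Then $D=\varepsilon/\lambda$.

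In both cases $D\le d$.

We compare SPHBF with all filters of the following kind. Public randomness $\omega$ and a uniformly random rotation $R\in SO(d)$ are drawn independently. A builder, who may know everything including $R$, stores a state $S$ from a prefix-free code. The pair $(\omega,S)$ determines a Borel set $A$ of accepted points. This rule is arbitrary, and it may be designed with full knowledge of $X$ and $Q$.

We call this an *$(\varepsilon,\beta)$-filter* if

$$\Pr[Ry\in A]\le\varepsilon\ \text{ for an independent }y\sim Q,\qquad \Pr[Rx\notin A]\le\beta\ \text{ for each }x\in X.$$

Its *size* is the expected length of $S$ in bits. Bloom filters have $\beta=0$. SPHBF uses none of this freedom. It sees only the rotated keys and numerical parameters, and its guarantees hold for every fixed $R$.

**Theorem 4.1.** *For every $\eta\in(0,1/10]$ there is a constant $C_\eta$ with the following property. Let $X$ be any set of $n$ unit vectors, let $\kappa=\kappa(X)$, and let $\beta\in[0,1/10]$. Put $\Lambda=\ln(1/\beta)$ if $\beta>0$, and $\Lambda=\ln(en/\kappa)$ if $\beta=0$. Assume $\mathbf A_1$ or $\mathbf A_2$, and $\kappa(L+\Lambda)\le D/C_\eta$. Then:*

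(1) *Every $(\varepsilon,\beta)$-filter has size at least $(1-\eta-\sqrt\beta)\,\kappa\log_2(1/\varepsilon)$.*

(2) *The single-scale SPHBF, with its bit array omitted if $\beta>0$, is an $(\varepsilon,\beta)$-filter of size at most $(1+\eta)\,\kappa\log_2(1/\varepsilon)+C_\eta\kappa\Lambda$.*

For $\beta=0$ and constant $\varepsilon$, these bounds can differ by a factor $\log n$. The next theorem nearly closes this gap for noisy keys.

Let $U=(u_1,\dots,u_n)$ be any list of unit vectors, possibly with repeats, and let $0<\sigma\le1$. The *$\sigma$-noisy keys* are

$$x_i=\frac{u_i+\sigma\xi_i}{\|u_i+\sigma\xi_i\|},\qquad \xi_i\sim\mathcal N(0,I/d)\text{ independent}.$$

A filter may now be designed for $U$, $\sigma$ and $Q$. The noise is seen only by the builder, and probabilities and sizes are averaged over it too.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Assume $\mathbf A_1$ or $\mathbf A_2$, and $\Psi(U)\le D/C$. Then, for the $\sigma$-noisy keys:*

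(1) *Every $(\varepsilon,0)$-filter has size at least $\sigma^2\Psi(U)/128$.*

(2) *The multi-scale SPHBF, which knows neither $U$ nor $\sigma$, is an $(\varepsilon,0)$-filter of size at most $C\,\Psi(U)\ln\big(2+\frac{\ln n}{L}\big)$.*

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\varepsilon,\ L$ | False positive rate, and $\ln(1/\varepsilon)$ |
| $\beta$ | Allowed probability of missing a key |
| $\kappa,\ \Psi$ | Values of the two convex programs |
| $D$ | Effective dimension of the queries |
| $\mu$ | Uniform measure on the sphere |
| $A$ | Accepted set |
| $H$ | Entropy of $S$ given $\omega$, in nats |

Since the code is prefix-free, the size of a filter is at least $H/\ln2$. We also use three standard facts.

**(F1)** An $a$-Lipschitz function of a standard Gaussian vector has variance at most $a^2$. It exceeds its mean by $r$ with probability at most $e^{-r^2/(2a^2)}$, and likewise for falling below it. The norm of a standard Gaussian in $\mathbb R^t$ has mean in $[\sqrt t-1,\sqrt t]$.

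**(F2)** Borel subsets $B,B'$ of the sphere at Euclidean distance at least $\rho$ satisfy $\mu(B)\mu(B')\le e^{-d\rho^2/4}$. As in [2], apply the Brunn–Minkowski inequality to the cones over $B$ and $B'$ in the unit ball, whose midpoints have norm at most $1-\rho^2/8$.

**(F3)** If $w$ is uniform on the unit sphere of an $m$-dimensional subspace and $0\preceq P\preceq I$, then $\mathbb E\exp(m\,w^\top Pw/4)\le\exp(\operatorname{tr}P/2)$. Indeed, by Jensen's inequality we may replace $\sqrt m\,w$ by a standard Gaussian on the subspace. The expectation becomes $\prod_j(1-p_j/2)^{-1/2}\le\exp(\sum_jp_j/2)$, where the $p_j$ are the eigenvalues of $P$ compressed to the subspace.

The proofs rest on five calculations. Calculations 4.3–4.5 serve the lower bounds, and Calculations 4.6 and 4.7 analyze SPHBF.

**Calculation 4.3 (Brascamp–Lieb inequality for rotations).** *Let $c$ be a packing for unit vectors $x_1,\dots,x_n$. Let $f_i$ be Borel functions on the sphere with $0<a_i\le f_i\le b_i<\infty$. Put*

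$$\Omega=\sum_ic_i\ln\frac{b_i}{a_i},\qquad \zeta=\frac{4\Omega+2\sum_ic_i}{d-1}.$$

*If $0<\theta\le1/(1+\min\{1,\zeta\})$, then*

$$\mathbb E_R\prod_if_i(Rx_i)^{\theta c_i}\le\prod_i\Big(\int f_i\,d\mu\Big)^{\theta c_i}.$$

The value $\theta=1/2$ is always allowed, and is the inequality of [3]. The new point is that $\theta$ can be close to 1, however many vectors there are.

*Proof.* For $\tau>0$ let $\varphi_i=\ln(e^{\tau\Delta}f_i)$, where $\Delta$ is the spherical Laplacian. These functions are smooth, take values in $[\ln a_i,\ln b_i]$, and satisfy $\partial_\tau\varphi_i=\Delta\varphi_i+|\nabla\varphi_i|^2$. Put

$$\gamma_i=\theta c_i,\qquad z_i=Rx_i,\qquad v_i=\nabla\varphi_i(z_i),\qquad F=\exp\sum_i\gamma_i\varphi_i(z_i).$$

The expectation $\mathbb E_RF$ tends to the left side of the claim as $\tau\to0$, and to the right side as $\tau\to\infty$. We show that it is nondecreasing.

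For $p<q$, let $\mathcal L_{pq}$ be the derivative along left multiplication by rotations of the coordinate plane $(p,q)$. These operators are skew-adjoint for the Haar measure, and $\sum_{p<q}\mathcal L_{pq}^2$ acts as $\Delta$ on functions of $z_i$. With $N=\sum_i\gamma_iv_iz_i^\top$ we have $\mathcal L_{pq}\ln F=N_{pq}-N_{qp}$. The squares of these numbers sum to $\|N\|_F^2-\operatorname{tr}N^2$. Writing $E=\sum_i\gamma_i|v_i|^2$, integration by parts gives

$$\frac{d}{d\tau}\mathbb E_RF=\mathbb E_R\big[F\,(E-\|N\|_F^2+\operatorname{tr}N^2)\big]. \tag{3}$$

Let $P=\sum_ic_ix_ix_i^\top\preceq I$. For any matrix $Y$, the Cauchy–Schwarz inequality gives

$$\langle N,Y\rangle=\sum_i\gamma_iv_i^\top Yz_i\le\sqrt E\,\Big(\sum_i\gamma_i|Yz_i|^2\Big)^{1/2}\le\sqrt{\theta E}\,\|Y\|_F .$$

Hence $\|N\|_F^2\le\theta E$. For the last term of (3),

$$-\operatorname{tr}N^2=-\sum_{i,j}\gamma_i\gamma_j\langle v_i,z_j\rangle\langle v_j,z_i\rangle\le\sum_{i,j}\gamma_i\gamma_j\langle v_i,z_j\rangle^2=\theta\sum_i\gamma_i\,v_i^\top RPR^\top v_i. \tag{4}$$

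This is at most $\theta E$ pointwise, which is the source of the factor 2. We now bound it on average under the probability measure $\nu$ with density $F/\mathbb E_RF$.

Fix $i$ and condition on $z_i$. This fixes $v_i$, which is orthogonal to $z_i$. Suppose $v_i\ne0$ and put $w=R^\top v_i/|v_i|$. Under the conditioned Haar measure, $w$ is uniform on the unit sphere of $x_i^\perp$. Since $\sup F/\inf F\le e^\Omega$, the conditioned measure $\nu$ has density at most $e^\Omega$ with respect to the conditioned Haar measure. By Jensen's inequality and (F3),

$$\frac{d-1}4\,\mathbb E_\nu[w^\top Pw\mid z_i]\le\ln\mathbb E_\nu\big[e^{(d-1)w^\top Pw/4}\,\big|\,z_i\big]\le\Omega+\frac12\sum_jc_j .$$

So $\mathbb E_\nu[w^\top Pw\mid z_i]\le\zeta$, and the $\nu$-mean of (4) is at most $\theta\zeta\,\mathbb E_\nu E$. Therefore (3) is at least $(1-\theta-\theta\min\{1,\zeta\})\,\mathbb E_R[FE]\ge0$. □

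**Calculation 4.4 (Entropy of the state).** *Consider any filter with FPR at most $\varepsilon$, for fixed or noisy keys.*

(1) *Let $c$ be a packing for fixed unit vectors $x_i$, and let $f_A$ be a function determined by $A$. Suppose Calculation 4.3 allows $\theta$ for $f_i=f_A$, for every $A$. Then*

$$H\ge\theta\sum_ic_i\Big(\mathbb E\ln f_A(Rx_i)-\ln\mathbb E\int f_A\,d\mu\Big).$$

(2) *If $0<\gamma\le1$ and $H\le\gamma^2D/2$, then $\mathbb E\mu(A)\le(1+\gamma)^2\varepsilon$.*

*Proof.* (1) Fix $\omega$ and a state $S$ of conditional probability $\pi>0$, with accepted set $A$. Since $R$ is independent of $\omega$, Calculation 4.3 gives

$$\pi\cdot\mathbb E\Big[\prod_if_A(Rx_i)^{\theta c_i}\,\Big|\,\omega,S\Big]\le\Big(\int f_A\,d\mu\Big)^{\theta\sum_ic_i}.$$

Take logarithms and apply Jensen's inequality on the left. Then average over $(\omega,S)$, using $H=\mathbb E\ln(1/\pi)$ and Jensen's inequality on the right.

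(2) Under $\mathbf A_1$, $\mathbb E\mu(A)$ is the FPR. Under $\mathbf A_2$, draw $y_1,\dots,y_m$ from $Q$, independently of everything else. Let $\lambda_m$ be the top eigenvalue of $\frac1m\sum_iy_iy_i^\top$. The weights $1/(m\lambda_m)$ form a packing. Apply (1) to these points with $\theta=1/2$ and $f_A=\exp(-\gamma\mathbf 1_A)$:

$$2\lambda_mH\ge-\frac\gamma m\sum_i\Pr[Ry_i\in A\mid y_i]+(1-e^{-\gamma})\,\mathbb E\mu(A).$$

Average over the $y_i$ and let $m\to\infty$, so that $\mathbb E\lambda_m\to\lambda=\varepsilon/D$. Since $1-e^{-\gamma}\ge\gamma/(1+\gamma)$, we obtain

$$\mathbb E\mu(A)\le(1+\gamma)(\varepsilon+2\lambda H/\gamma)\le(1+\gamma)^2\varepsilon.\qquad\square$$

**Calculation 4.5 (Effect of noise).** *Let $q_A(z)$ be the probability that a $\sigma$-noisy copy of the unit vector $z$ lies in $A$. Then $\int q_A\,d\mu=\mu(A)$, and:*

(1) *$q_A(z)\ge q_A(z')^2\exp(-d\|z-z'\|^2/\sigma^2)$ for all unit vectors $z,z'$.*

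(2) *If $\mu(A)\le5\varepsilon/2$ and $p\ge1$, then $\int q_A^p\,d\mu\le(\varepsilon/(ep))^{\sigma^2/32}$.*

*Proof.* The identity follows from rotation invariance. The density of $\mathcal N(z',\sigma^2I/d)$ with respect to $\mathcal N(z,\sigma^2I/d)$ has second moment $\exp(d\|z-z'\|^2/\sigma^2)$. So (1) is the Cauchy–Schwarz inequality.

For (2), we have $\mu(A)\le1/4$, so $B=\{q_A\le1/2\}$ has measure at least $1/2$. Let $\rho^2=\sigma^2\ln p/(2d)$. By (F2), the points at distance at least $\rho$ from $B$ have measure at most $2p^{-\sigma^2/8}$.

At every other point, (1) applied to the complement of $A$ gives $1-q_A\ge1/(4\sqrt p)$. There $q_A^p\le e^{-\sqrt p/4}\le2/\sqrt p$. Thus $\int q_A^p\,d\mu\le4p^{-\sigma^2/8}$.

The integral is also at most $5\varepsilon/2$. Take the geometric mean of these two bounds with weights $1/4$ and $3/4$. Since $4^{1/4}(5/2)^{3/4}<3<\varepsilon^{-1/2}$,

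$$\int q_A^p\,d\mu\le\varepsilon^{1/4}p^{-\sigma^2/32}\le(\varepsilon/(ep))^{\sigma^2/32}.\qquad\square$$

**Calculation 4.6 (Selected projections).** *Let $K=\operatorname{tr}M\ge1$ and $\ell,\Lambda\ge1$. Suppose $K(\ell+\Lambda)\le D/C'_\eta$ for a large enough constant $C'_\eta$. Then the output of Algorithm 1:*

(1) *takes at most $(1+O(\eta))K\ell/\ln2+O_\eta(K\Lambda)$ bits;*

(2) *flags each unit vector $x$ with $x^\top Mx\ge1$ with probability at least $1-e^{-\Lambda}$;*

(3) *flags $y\sim Q$ with probability at most $e^{-\ell}+\varepsilon/(10\ell)$.*

*Proof.* (1) Since $t=O_\eta(\Lambda)$, we have

$$\alpha_0\le\sqrt K\big((1+O(\eta))\sqrt{2\ell}+O_\eta(\sqrt\Lambda)\big).$$

Using $(u+v)^2\le(1+\eta)u^2+(1+1/\eta)v^2$,

$$b\ln s\le\frac{\alpha_0^2}{2(1-\eta)^2}+\ln s\le(1+O(\eta))K\ell+O_\eta(K\Lambda).$$

The codes for $t$ and $b$ take at most $\eta b+O_\eta(\Lambda)$ further bits.

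For (2) and (3) we first describe $G$. Condition on $W$. The selection depends only on the components of the candidates along $W$, which are independent of the orthogonal components. So $G=aW+G^\perp$, where

$$a=b^{-1/2}\sum_j\max_i\langle V_{j,i},W\rangle$$

and $G^\perp$ is a standard Gaussian in $W^\perp$. Take an independent $g\sim\mathcal N(0,1)$ and write

$$G=\Gamma+\alpha W,\qquad \Gamma=G^\perp+gW,\qquad \alpha=a-g.$$

Then $\Gamma$ is a standard Gaussian matrix. The variable $\alpha$ is a $\sqrt2$-Lipschitz function of standard Gaussians, and its law does not depend on $W$. Its mean $\bar\alpha=e_s\sqrt b$ satisfies $\bar\alpha\ge\alpha_0$ and $\bar\alpha^2=O_\eta(K(\ell+\Lambda))$. We use only union bounds, so the dependence between $\alpha$ and $\Gamma$ does not matter.

(2) By (F1), each of the following fails with probability at most $e^{-r^2/4}=e^{-\Lambda-2}$:

$$\|ZM^{1/2}x\|\ge\sqrt t-1-r,\qquad \|ZM^{1/2}\|_F\le\sqrt K(\sqrt t+r),$$

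$$\|\Gamma x\|\le\sqrt t+r,\qquad \alpha\ge\alpha_0-r.$$

So all four hold with probability at least $1-e^{-\Lambda}$. Since $1\le r\le\eta\sqrt t$, the first two give $\|Wx\|\ge(1-3\eta)/\sqrt K$. The last two then give $\|Gx\|\ge(T+2\sqrt t)-2\sqrt t=T$.

(3) Put $\ell'=\ell+2$. If $y$ is flagged, then either $\|\Gamma y\|\ge\sqrt t+\sqrt{2\ell'}$, which has probability at most $e^{-\ell'}$, or

$$\alpha^2\|Wy\|^2\ge2\eta^2\ell'. \tag{5}$$

Under $\mathbf A_2$ we have $\mathbb E_y\|Wy\|^2\le\lambda$, because $\|W\|_F=1$. By Markov's inequality, (5) has probability at most $(\bar\alpha^2+2)\varepsilon/(2\eta^2\ell'D)\le\varepsilon/(10\ell)$.

Under $\mathbf A_1$, (F1) gives $\Pr[|\alpha|\ge\bar\alpha+2\sqrt{\ell'}]\le2e^{-\ell'}$. Also, (F3) with $P=W^\top W$ gives $\Pr[\|Wy\|^2\ge6\ell'/d]\le e^{-\ell'}$. Outside these events (5) is false, since $d\ge C'_\eta K(\ell+\Lambda)$. The total probability is at most $4e^{-\ell'}\le e^{-\ell}$. □

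**Calculation 4.7 (The bit array).** *Suppose $\mathbb En'\le D/16$ and $D/L$ exceeds a large absolute constant. Then the probability that $y\sim Q$ is unflagged and accepted is at most $\varepsilon/2$.*

*Proof.* If $y$ rounds differently from all $n'$ unflagged keys, it passes each partition with probability at most $1/2$. It then passes all of them with probability at most $\varepsilon/4$.

If $y$ rounds to the same point as a key $x$, then $\|x-y\|\le1$, so $\langle x,y\rangle\ge1/2$. Under $\mathbf A_2$ this has probability at most $4\lambda=4\varepsilon/D$. Under $\mathbf A_1$, (F3) bounds it by $e^{1/2-d/16}\le4\varepsilon/D$. The unflagged keys are independent of $y$, so these events contribute at most $4\varepsilon\,\mathbb En'/D\le\varepsilon/4$. □

We can now prove the two theorems.

**Proof of Theorem 4.1.** We prove both parts with $O(\eta)$ in place of $\eta$. Dividing $\eta$ by a constant then gives the statement.

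(1) We may assume $H\le\kappa L$, as otherwise we are done. Calculation 4.4(2) with $\gamma=\eta$ gives $\mathbb E\mu(A)\le(1+3\eta)\varepsilon$.

Take a packing of total weight $\kappa$. Put $\delta=\max\{\beta,\eta\}$ and $f_A=\max\{\mathbf 1_A,\delta\varepsilon\}$. In Calculation 4.3 we have $\Omega\le\kappa(L+\ln(1/\eta))$. Hence $\zeta\le\eta$ when $C_\eta$ is large, and $\theta=1/(1+\eta)$ is allowed. Also,

$$\mathbb E\ln f_A(Rx)\ge-\beta\big(L+\ln(1/\delta)\big)\quad(x\in X),\qquad \mathbb E\int f_A\,d\mu\le(1+3\eta+\delta)\varepsilon.$$

Calculation 4.4(1) now gives

$$H\ge\frac\kappa{1+\eta}\Big((1-\beta)L-\beta\ln\frac1\delta-\delta-3\eta\Big)\ge\frac\kappa{1+\eta}\Big((1-\beta)L-\beta\ln\frac e\beta-4\eta\Big),$$

where the term $\beta\ln(e/\beta)$ is read as 0 when $\beta=0$. We have $\beta\le0.32\sqrt\beta$, $\beta\ln(e/\beta)\le1.22\sqrt\beta$ and $L\ge2.3$. Therefore $H\ge(1-\sqrt\beta-O(\eta))\kappa L$.

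(2) Let $M$ be optimal in (1). If $\beta>0$, call SelectProjections$(M,L+2,\Lambda)$ and accept exactly the flagged points. By Calculation 4.6, each key is missed with probability at most $\beta$, the FPR is at most $\varepsilon/2$, and the size is as claimed.

If $\beta=0$, call SelectProjections$(M,L+2,\Lambda+\ln(1/\eta))$ and keep the array. Then $\mathbb En'\le\eta ne^{-\Lambda}\le\eta\kappa$. The array adds $O(\eta\kappa L+1)$ expected bits. By Calculation 4.7, it adds at most $\varepsilon/2$ to the FPR. □

**Proof of Theorem 4.2.** Write $\Psi=\Psi(U)$.

(1) We may assume $H\le\Psi$. Calculation 4.4(2) with $\gamma=1/10$ gives $\mathbb E\mu(A)\le5\varepsilon/4$. So $\mu(A)\le5\varepsilon/2$ with probability at least $1/2$.

Fix $\omega$ and a state with this property, of conditional probability $\pi>0$. The state occurs only when all rotated keys lie in $A$. Given $R$, these are independent events of probabilities $q_A(Ru_i)$. In particular $\mu(A)>0$, so $q_A$ is continuous and positive.

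Let $c$ be the packing for $U$ in (2). Apply Calculation 4.3 with $\theta=1/2$ and $f_i=q_A^{2/c_i}$, and then Calculation 4.5(2):

$$\pi\le\mathbb E_R\prod_iq_A(Ru_i)\le\prod_i\Big(\int q_A^{2/c_i}d\mu\Big)^{c_i/2}\le\prod_i\Big(\frac{\varepsilon c_i}e\Big)^{\sigma^2c_i/64}=e^{-\sigma^2\Psi/64}.$$

Hence $H=\mathbb E\ln(1/\pi)\ge\sigma^2\Psi/128$.

(2) Set $\eta=1/10$. Given the noisy keys $X$, the builder finds the $M\succeq0$ that minimizes $\psi_X$ subject to $\operatorname{tr}M\le D/(6C'_\eta)$. Put

$$J=\lceil\log_2(2+2\ln n/L)\rceil,\qquad a_j=2^{j-1}L\quad(0\le j\le J).$$

For each $j$ with $a_j\le\operatorname{tr}M$, it calls SelectProjections$(M/a_j,\,4a_j,\,2a_j)$.

Each call has $K(\ell+\Lambda)=6\operatorname{tr}M$. So Calculation 4.6 applies, and each call takes $O(\operatorname{tr}M)$ bits. A query is flagged by some call with probability at most

$$\sum_{j\ge0}\Big(\varepsilon^{2^{j+1}}+\frac\varepsilon{40a_j}\Big)\le\frac\varepsilon2.$$

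Next we bound $L\,\mathbb E[n'\mid X]$. Consider a key $x$ and put $a=x^\top Mx\le\operatorname{tr}M$.

- If $a<a_0$, the key contributes at most $L\le e^{L/2}\le e^{L-a}$.
- If $a_j\le a<a_{j+1}$ with $j<J$, call $j$ misses it with probability at most $e^{-2a_j}\le e^{-a}$. It contributes at most $Le^{-a}\le e^{L-a}$.
- If $a\ge a_J$, then, since $a_J\ge L+\ln n$, it contributes at most $L\varepsilon/n\le1/n$.

So $L\,\mathbb E[n'\mid X]\le\psi_X(M)+1$, and the expected size given $X$ is $O(J\psi_X(M))$.

It remains to show that $\mathbb E\psi_X(M)\le18\Psi$. Let $M_0$ minimize $\psi_U$. For large $C$, the matrix $18M_0$ meets the trace bound, and $\operatorname{tr}M_0\le d/8$. When $\|\xi_i\|\le2$ we have $\|u_i+\sigma\xi_i\|^2\le9$, so

$$18\,x_i^\top M_0x_i\ge2\|M_0^{1/2}(u_i+\sigma\xi_i)\|^2\ge u_i^\top M_0u_i-2\,\xi_i^\top M_0\xi_i.$$

Moreover,

$$\mathbb E\exp(2\xi_i^\top M_0\xi_i)=\det(I-4M_0/d)^{-1/2}\le e^{4\operatorname{tr}M_0/d}\le e^{1/2},$$

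and $\Pr[\|\xi_i\|>2]\le e^{-d/2}\le\exp(-u_i^\top M_0u_i)$. Hence

$$\mathbb E\exp(-18x_i^\top M_0x_i)\le3\exp(-u_i^\top M_0u_i).$$

It follows that $\mathbb E\psi_X(M)\le\mathbb E\psi_X(18M_0)\le18\Psi$. This proves the size bound. It also gives $\mathbb En'\le D/16$, so by Calculation 4.7 the total FPR is at most $\varepsilon$. □

### 4.1 Practical Considerations

Theorem 4.1 gives a test that can be run before any model is trained:

(1) Estimate $\lambda$ from a sample of non-keys, to obtain $D$.

(2) Solve (1). Any packing certifies a lower bound on $\kappa$.

(3) If the hypothesis of the theorem holds, no coordinate-free model can go much below $\kappa\log_2(1/\varepsilon)$ bits, whatever its architecture or training time.

Within this range, and up to the stated factors, all that a model can gain is already visible in the second moments of the reweighted keys.

The classical setting is a special case. Encode the items as orthonormal vectors, and let $Q$ be uniform on $u$ non-keys. Then $\kappa=n$ and $D=\varepsilon u$, so the hypothesis says that the universe is large. The optimum is $(1+o(1))\,n\log_2(1/\varepsilon)$ as $\varepsilon\to0$ with $nL=o(\varepsilon u)$.

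At the other extreme, let all the $u_i$ be equal, so that the keys form one noisy cluster. Then $\Psi=\ln(en/\varepsilon)$. For constant $\sigma$, Theorem 4.2 shows that logarithmic growth in $n$ is unavoidable when no key may be missed.

We have not optimized the constants, and we report no experiments.

## 5 LIMITS OF OBLIVIOUS HASHING AND OF INSTANCE OPTIMALITY

Both results in this section assume $\mathbf A_1$. Call a Bloom filter *oblivious* if its hash functions are chosen independently of $R$ and of the noise. They may be locality-sensitive, and may be designed for $U$. As usual, a query is accepted when all its bits are set.

**Proposition 5.1.** *For any $U$, an oblivious Bloom filter with $m$ bits and FPR at most $1/2$ on the $\sigma$-noisy keys has $m>\frac18n^{\sigma^2/11}$.*

*Proof.* Put $h=1/(8m)$ and suppose $n\ge h^{-11/\sigma^2}$. Fix the hash functions, and let $A_j$ be the set of points that some hash function sends to bit $j$. A query is rejected with probability at most

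$$\sum_j\mu(A_j)\Pr[\text{no rotated key lies in }A_j].$$

The terms with $\mu(A_j)\le2h$ contribute at most $1/4$.

For any other $j$, the set $B=\{q_{A_j}\ge h\}$ has measure at least $h$. Let $\rho^2=8\ln(1/h)/d$. By (F2), the points at distance at least $\rho$ from $B$ have measure at most $h$. At all other points, Calculation 4.5(1) gives $q_{A_j}\ge h^{10/\sigma^2}$. By Hölder's inequality,

$$\mathbb E_R\prod_i\big(1-q_{A_j}(Ru_i)\big)\le\int(1-q_{A_j})^n\,d\mu\le h+e^{-1/h}<2h.$$

These terms contribute less than $1/4$ in total. So the FPR exceeds $1/2$. □

For one cluster with constant $\sigma$ and $\varepsilon$, and $d$ a large enough multiple of $\log n$, Theorem 4.2 gives $O(\log n\log\log n)$ bits. Letting the hash functions see the data thus reduces polynomial memory to nearly logarithmic memory.

**Proposition 5.2.** *Every set $X$ of $n$ unit vectors has an $(\varepsilon,0)$-filter, designed for $X$, of size $O(d\log(nd/\varepsilon))$. Any single design that is an $(\varepsilon,0)$-filter for all such $X$ has size at least $n\log_2(1/\varepsilon)$ on some $X$.*

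*Proof.* Put $h=\varepsilon/(2n\sqrt d)$ and fix a unit vector $w_0$. Store a point $w$ within distance $h$ of $Rw_0$, from a net of at most $(3/h)^d$ unit vectors. Accept $y$ if $|\langle w,y\rangle-\langle w_0,x\rangle|\le h$ for some $x\in X$. All rotated keys are accepted. For uniform $y$, the density of $\langle w,y\rangle$ is at most $\sqrt d$, so the FPR is at most $2nh\sqrt d=\varepsilon$.

The second claim is the counting argument of [9]. For independent uniform keys, a state has conditional probability at most $\mu(A)^n$. Hence $H\ge n\,\mathbb E\ln(1/\mu(A))\ge nL$. □

Take $n=d^2$ and constant $\varepsilon$. Every instance then has optimum $O(d\log d)$, but each single design spends $\Omega(d^2)$ bits on some instance. So instance optimality fails once the optimum is allowed to reach order $d\log d$.

## 6 CONCLUSIONS

For coordinate-free filters, diffuse queries and memory below the effective dimension, the semidefinite packing number of the keys plays the role that the number of keys plays in the classical theory. Selected random projections attain it on every key set, up to an additive $O(\kappa\log(en/\kappa))$ term and an arbitrarily small relative error. For keys with constant noise they are within $O(\log\log n)$ of every filter, at every FPR up to $1/10$. In this range, the proposal of [5] to replace learned models by projection hashes loses very little.

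Three questions remain open. We do not know whether the factor $\log\log n$ in Theorem 4.2 is needed. For noiseless keys, constant $\varepsilon$ and no false negatives, our bounds can differ by a factor $\log n$. Finally, our results do not cover query distributions with dominant directions.
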